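\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\x}{\bm{x}}
\newcommand{\rt}{\tilde{\bm{r}}}
\newcommand{\gt}{\tilde{\bm{g}}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of the angle bound for iterative classification of binary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier that sees only one-bit measurements can be iterated by treating its class scores as new data. For two classes occupying planar wedges of equal angle, Molitor and Needell bounded the probability that the score vectors of the two innermost points form a small angle. We give a shorter proof of their theorem. The cotangent of this angle is at most a constant multiple of a single sum of independent variables, so one integral and Markov's inequality suffice. The resulting bound is also stronger: three of the four original terms disappear, and the remaining one is reduced.
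\end{abstract}

\section{Introduction}
We study classification from data that have been reduced to their signs with respect to random hyperplanes. Needell, Saab and Woolf \cite{NSW} introduced a method for this task, known as simple classification for binary data (SCB), and analyzed its accuracy for two classes lying in wedges of the plane. Further discussion and extensions appear in \cite{MNNSS}.

Molitor and Needell \cite{MN} proposed applying SCB repeatedly, with the scores from one application serving as the data for the next. Since signs retain only angular information, it matters how far apart in angle an application leaves the two classes. Theorem~1 of \cite{MN} addresses this question for the wedge model. Its proof bounds the cosine of the angle by a quadratic expression in four random sums. The expectation of that expression is then assembled in an appendix from four integrals, the second moments of the sums, and their cross terms. We know of no other proof.

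\subsection{Contribution}
We prove Theorem~1 of \cite{MN}, with its constants, from a single first moment. The idea is to use the cotangent in place of the cosine. Its denominator is a determinant, which factors and absorbs the quadratic terms of the numerator. What remains depends only on the total score that a hyperplane gives to the two classes together, so the four sums never have to be considered separately.

The model comes from \cite{NSW,MN}. The case analysis of the hyperplanes, which we rederive, and the use of Markov's inequality are from \cite{MN}. Our contribution is the estimate \eqref{eqn:cot} and its use in place of the moment calculations.

\subsection{Organization}
Section~\ref{sec:alg} recalls the classifier. Section~\ref{sec:model} describes the model. Section~\ref{sec:proof} contains the whole proof, ending with the statement of Theorem~\ref{thm:main}. Section~\ref{sec:remarks} adds some remarks on which the proof does not depend.

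\section{Classification using binary data}\label{sec:alg}
We need SCB only for two classes and one level, meaning that each of the $m$ hyperplanes is consulted by itself. Fix a point $\x$ and a hyperplane through the origin, and let $P_g$ be the amount of training data from class $g$ on the same side as $\x$. The membership function of \cite{NSW} assigns to $\x$ the pair of scores
\begin{equation}\label{eqn:score}
\frac{|P_1-P_2|}{(P_1+P_2)^2}\,(P_1,P_2).
\end{equation}
These two scores are nonnegative, are unchanged when $(P_1,P_2)$ is rescaled, and add up to $|P_1-P_2|/(P_1+P_2)$.

The score vector $\rt$ of $\x$ is the sum of \eqref{eqn:score} over all hyperplanes. We omit the usual normalization by $m$, which has no effect on angles. SCB predicts the class with the larger entry of $\rt$, while the iterative method of \cite{MN} passes $\rt$ on to another application of SCB.

\section{Theoretical analysis}

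\subsection{The angular model}\label{sec:model}
We work in the setting of \cite[Section~5.4]{MN}. The two classes are uniformly distributed, with the same density, in planar wedges $G_1$ and $G_2$ of equal angles $A_1=A_2$ with vertex at the origin. The amounts $P_g$ are thus angular measures, which we express as fractions of a full wedge. The wedges are separated by a gap of angle $A_{12}$, and $\x_1\in G_1$ and $\x_2\in G_2$ lie on the two edges bordering the gap. No hyperplane cuts both wedges, that is, $A_1+A_{12}+A_2\le\pi$. This condition is stated in \cite{NSW} and is built into the case analysis of \cite[Table~2]{MN}.

The hyperplanes are independent, uniformly random lines through the origin. Let $j\ge1$ of them separate the wedges, let $k_1$ cut $G_1$, and let $k_2$ cut $G_2$. As in \cite{MN}, these counts are held fixed, and all probabilities are conditional on them. Put $k=k_1+k_2$ and number the lines that cut a wedge by $h=1,\dots,k$. Let $u_h$ be the fraction of the cut wedge lying between line $h$ and the gap. Given which lines cut which wedge, each of them is uniform within its wedge, so $u_1,\dots,u_k$ are independent and uniform on $[0,1]$.

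Write $\gt_1$ and $\gt_2$ for the score vectors of $\x_1$ and $\x_2$, and $\theta$ for the angle between them.

\subsection{A probabilistic bound for the angle}\label{sec:proof}
Almost surely, every line is of one of the four types in Table~\ref{tab:cases}. A separating line contributes $(1,0)$ to $\gt_1$ and $(0,1)$ to $\gt_2$. Any other line has $\x_1$ and $\x_2$ on the same side, and so contributes the same nonnegative vector to both.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Type of line & $(P_1,P_2)$ at $\x_1$ & $(P_1,P_2)$ at $\x_2$ & Sum of the two scores\\ \hline
Separates the wedges & $(1,0)$ & $(0,1)$ & $1$\\
Cuts $G_1$ & $(u_h,1)$ & $(u_h,1)$ & $(1-u_h)/(1+u_h)$\\
Cuts $G_2$ & $(1,u_h)$ & $(1,u_h)$ & $(1-u_h)/(1+u_h)$\\
None of these & $(1,1)$ & $(1,1)$ & $0$\\ \hline
\end{tabular}
\caption{The data on the same side of a line as $\x_1$ and $\x_2$, and the resulting total score from \eqref{eqn:score}.}
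\label{tab:cases}
\end{table}

If $(X,Y)$ denotes the sum of these shared contributions, then $X,Y\ge0$ and
\[
\gt_1=(j+X,\;Y),\qquad \gt_2=(X,\;j+Y),\qquad
S:=X+Y=\sum_{h=1}^{k}\frac{1-u_h}{1+u_h}.
\]
The determinant of these two vectors is $(j+X)(j+Y)-XY=j(j+S)>0$. Since $X\le S$ and $Y\le S$,
\begin{equation}\label{eqn:cot}
\cot\theta=\frac{\langle\gt_1,\gt_2\rangle}{\det(\gt_1,\gt_2)}
=\frac{X(j+X)+Y(j+Y)}{j(j+S)}\le\frac{X+Y}{j}=\frac{S}{j}.
\end{equation}
Moreover,
\[
\E S=k\int_0^1\left(\frac{2}{1+u}-1\right)du=(2\log2-1)\,k.
\]
For $a\in(0,\pi/2)$, the event $\theta\le a$ forces $S\ge j\cot a$ by \eqref{eqn:cot}, and Markov's inequality gives
\begin{equation}\label{eqn:markov}
\Pm(\theta\le a)\le\frac{\E S}{j\cot a}=\frac{(2\log2-1)\,k\tan a}{j}.
\end{equation}
We record this below. The second inequality in the statement recovers Theorem~1 of \cite{MN}.

\begin{theorem}\label{thm:main}
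In the model of Section~\ref{sec:model}, for every $a\in(0,\pi/2)$, the angle $\theta$ between the score vectors of $\x_1$ and $\x_2$ after one application of SCB with one level satisfies
\[
\Pm(\theta\le a)\le\frac{C_1(k_1+k_2)\sin a}{j\cos a}
\le\frac{C_1j(k_1+k_2)+C_2(k_1^2+k_2^2)+C_3k_1k_2+C_4(k_1+k_2)}{j^2\cos a},
\]
where
\begin{align*}
C_1&=2\log2-1, & C_2&=10(\log2)^2-14\log2+5,\\
C_3&=4(1-\log2)(3\log2-2), & C_4&=-10(\log2)^2+8\log2-2/3.
\end{align*}
\end{theorem}

\begin{proof}
The first inequality is \eqref{eqn:markov}. The second holds because $\sin a\le1$ and all four constants are positive. Indeed, $\lambda=\log2$ lies in $(2/3,7/10)$, so $C_1,C_3>0$, and
\[
C_2=10\left(\lambda-\tfrac7{10}\right)^2+\tfrac1{10}>0,\qquad
C_4=\lambda(8-10\lambda)-\tfrac23>\lambda-\tfrac23>0.\qedhere
\]
\end{proof}

\subsection{Remarks on the bound and the model}\label{sec:remarks}
Estimate \eqref{eqn:cot} gives more than we have used. Let $k\ge1$. Since $S\le k$, we always have $\theta\ge\arctan(j/k)$. We may also replace Markov's inequality by Hoeffding's \cite{H}, which states that a sum of $k$ independent $[0,1]$-valued variables exceeds its mean by at least $t\ge0$ with probability at most $e^{-2t^2/k}$. This yields
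\[
\Pm(\theta\le a)\le\exp\left(-\frac{2(j\cot a-C_1k)^2}{k}\right)
\qquad\text{whenever } j\cot a\ge C_1k.
\]
For $k_1=k_2=50$, $j=100$ and $a=\pi/3$, the bound of \cite{MN} is about $0.92$, the bound \eqref{eqn:markov} is about $0.67$, and the exponential bound is below $10^{-3}$.

The condition $A_1+A_{12}+A_2\le\pi$ is needed even for the original inequality. To see this, let $G_1$ and $G_2$ consist of the directions $[0,\pi/2]$ and $[\pi-\varepsilon,3\pi/2-\varepsilon]$, and condition on $k_1=1$, $k_2=0$ and a fixed $j\ge2$. A line that cuts $G_1$ and misses $G_2$ passes within angle $\varepsilon$ of $\x_1$. As $\varepsilon\to0$, we therefore have $\gt_1\to(j,1)$, $\gt_2\to(0,j+1)$ and $\cos\theta\to(j^2+1)^{-1/2}$, uniformly in the position of that line. Choosing $\cos a=1/(2j)$ gives $\Pm(\theta\le a)=1$ for small $\varepsilon$, whereas the last expression in Theorem~\ref{thm:main} equals $2C_1+2(C_2+C_4)/j<0.95$.

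\section{Conclusion}
The angle bound of Molitor and Needell follows from the inequality $\cot\theta\le S/j$ and the mean of $S$. This route needs no second moments, improves the bound, and reduces further tail estimates for $\theta$ to standard ones for a sum of bounded independent variables.

\end{document}
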